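# Signed Diffusion for Local Graph Clustering with Unknown Attribute Distributions: Learning and Exact Recovery in the Contextual Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Local graph clustering methods usually compare node attributes by a similarity measure that is fixed in advance. We ask whether this measure can be learned without labels and without reading the whole graph. We work in the symmetric contextual stochastic block model with $r$ clusters of expected size $k$, known edge probabilities, average degree $D\ge1$, and access to uniformly random nodes. The cluster means in $\mathbb R^d$, the common noise covariance and the noise distribution are unknown, and the noise needs only four moments.

For any fixed homophily and any fixed accuracy in the Mahalanobis norm, we learn all the means in time polynomial in $r$, $d$, the kurtosis and the logarithmic range of the covariance. This requires $k$ to exceed a polynomial in these quantities and $D$. It requires no separation or rank condition on the means. The algorithm uses random walks of logarithmic length that teleport with negative weight, and we show that such walks must have length $\Omega(\log r)$.

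If in addition internal degrees are at least a large multiple of $\log n$, and cross edges are less likely than internal edges by a large constant factor, we recover the cluster of a seed exactly in time $kdD^{O(1)}$. For Gaussian noise, Mahalanobis separation $O(\sqrt{\log D})$ and a cluster size polynomial in the same quantities suffice, even far below the Kesten–Stigum threshold.

## 1 Introduction

A local clustering algorithm receives one node of a large graph and returns the cluster of that node, at a cost governed by the size of the cluster [1, 2]. Node attributes can help when most edges leave the cluster. Yang and Fountoulakis [3] proved this for flow diffusion with edges reweighted by a Gaussian kernel. Their analysis needs the Euclidean distance between cluster means to be $\omega(\hat\sigma\sqrt{\log n})$, where $\hat\sigma$ is the largest noise level of a coordinate. It also needs the total noise variance to be $O(\hat\sigma^2\log n)$.

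These conditions say that a good representation of the attributes is already available. A single irrelevant attribute with large variance violates them, and so do many irrelevant attributes with ordinary variance. The conclusion of [3] therefore proposes learning the embedding and the importance of the attributes together with the diffusion.

There is an obstacle. To learn which attributes matter, one would like samples from a single cluster, and a noisy graph does not supply them. Ignoring the graph leaves a mixture learning problem. That problem needs superpolynomially many samples at constant separation [4]. With unknown covariance it has superpolynomial statistical query lower bounds even at large separation [5, 6]. We show that, in the block model, any fixed amount of homophily removes both difficulties.

### 1.1 Our contributions

We consider the symmetric contextual stochastic block model (CSBM) with $r$ clusters. Its homophily $\lambda$ is the probability that the label is copied, rather than resampled, along an edge.

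Our main result, Theorem 3.5, learns every cluster mean to Mahalanobis accuracy $\rho$ in time polynomial in $r$ and $d$, for every fixed $\rho>0$ and $\lambda>0$. The means are arbitrary, the common covariance is unknown, and the noise may be heavy-tailed with dependent coordinates. There is no condition on the Kesten–Stigum ratio $D\lambda^2$. Under these assumptions the attribute distribution alone does not determine the means. Neither do the attributes seen along walks of length $o(\log r)$ (Proposition 3.6).

The proof has two parts. First, a walk that teleports with a suitable negative weight cancels, in expectation, every trajectory that changes cluster. This simulates a batch of $m$ samples from one cluster at cost $(2/\lambda)^{O(m)}$, so we can afford only logarithmic $m$. Second, we show that logarithmic batches suffice to learn a mixture of bounded-covariance distributions in polynomial time. We use tensor tests at doubly exponentially spaced distance scales, and we train each test on data filtered by the coarser ones.

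We then use the learned parameters for exact local recovery, in graphs with at least logarithmic internal degree (Assumption 3.2). For Gaussian noise, separation $O(\sqrt{\log D})$ suffices (Theorem 3.8). This is $O(\sqrt{\log\log n})$ when degrees are polylogarithmic. A second result has no dependence on $r$ and so covers very small clusters. For Gaussian noise it needs separation $O((d\log D)^{1/4}+\sqrt{\log D})$ (Theorem 3.7).

All these guarantees require clusters larger than a polynomial in the learning time. They also use the block structure of the whole graph, its edge probabilities, and uniformly random nodes. The model of [3] leaves the graph outside the target arbitrary, so our theorems do not contain theirs.

### 1.2 Previous work

Flow diffusion was introduced in [2] and extended to attributes in [3]. The work [7] reweights edges using noisy labels supplied to the algorithm. Sharp thresholds for contextual block models [8, 9] concern two clusters and isotropic noise. Without attributes, there is low-degree evidence that recovery below the Kesten–Stigum threshold is hard when $r\ll\sqrt n$ [10].

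For mixtures without a graph, Liu and Li [11] obtain polynomial time at separation $(\log r)^{1/2+c}$ for Gaussians with identity covariance. With a common unknown covariance, quasi-polynomial time is known [12]. For components that only have bounded covariance, the separation used is about $\sqrt r$ [13].

Several samples from one component are known to help. Pairs reveal the discriminating subspace [14, 15], and triples identify linearly independent means [16]. For mixed linear regression, batches of size about $\sqrt r$ give polynomial time [17], while logarithmic batches give quasi-polynomial time through sum-of-squares [18]. We are not aware of an earlier polynomial-time guarantee at constant accuracy for arbitrary means and bounded-covariance noise, even given clean batches of logarithmic size.

We borrow four ideas. Iterated projection of tensor powers is due to Liu and Li [11] and is developed further in [19]. Centering the adjacency matrix along paths is standard for block models [20]. Repeated preconditioning comes from private covariance estimation [21], and Gaussian cloning is used in [22].

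## 2 Signed diffusion and local clustering with learned weights

### 2.1 Notations and basic properties of flow diffusion

The graph $G=(V,E)$ has $n$ nodes, and node $v$ has attributes $X_v\in\mathbb R^d$. An algorithm may ask for a uniformly random node, or for the degree, a specified neighbor or the attributes of a node. We count real arithmetic operations and treat eigendecomposition as a polynomial-time primitive. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_\Sigma=\|\Sigma^{-1/2}x\|$.

We use the flow diffusion of [2] with simultaneous pushes. In a graph $H$, place mass $\Phi$ at a non-isolated seed $s$ and give node $v$ capacity $\deg_H(v)$. In each round, every node divides its excess mass equally among its neighbors. Let $P$ be the random walk matrix of the component of $s$.

**Proposition 2.1.** *Let $S$ be the set of nodes with positive excess after $t$ rounds. Each round takes $O(\Phi)$ operations, and the following hold.*

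1. *If $\Phi P^t(s,v)>(t+1)\deg_H(v)$, then $v\in S$.*
2. *If the walk from $s$ leaves a set $K'\ni s$ within $t$ steps with probability $\ell$, then $|S\setminus K'|\le\Phi\ell$.*

### 2.2 Local clustering with a learned metric

Algorithm 1 is our only source of training data. Its parameters are the average degree $D$ and the homophily $\lambda$, which are defined in Section 3.

> **Algorithm 1: Signed walk of length $m$**
>
> 1. Start at a uniformly random node, with weight $\omega=1$.
> 2. Repeat $m-1$ times, tossing a fair coin each time.
>    - *Heads.* Let $h$ be the number of neighbors of the current node, excluding the previous node if the last move was along an edge. Multiply $\omega$ by $2h/(\lambda D)$ and move to a uniform one of these neighbors. If $h=0$, move to a uniformly random node.
>    - *Tails.* Multiply $\omega$ by $-2(1-\lambda)/\lambda$ and move to a uniformly random node.
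> 3. Return $\omega$ and the attributes $X_1,\dots,X_m$ of the visited nodes.

From these walks we learn a matrix $A$ that whitens the noise, and centers that approximate the cluster means. They determine a *filter* $F\subseteq\mathbb R^d$. The diffusion gives weight 1 to edges whose endpoints both pass the filter, and weight 0 to all other edges.

> **Algorithm 2: Local clustering with learned weights**
>
> **Input:** $G$, its attributes, a seed $s$, and the known parameters listed in Section 3.
>
> 1. Split $V$ by node index into parts $V_1,V_2,V_3$ of equal size up to rounding, with $s\in V_3$.
> 2. Learn $A$, and the centers if needed, from signed walks in $G[V_1]$.
> 3. Choose $F$ by the ball rule or the cell rule below.
> 4. Let $H$ be induced by $\{s\}\cup\{v\in V_3:X_v\in F\}$, and construct it only where needed. Run $t=\lceil2\log_2n\rceil$ rounds of flow diffusion in $H$ with $\Phi=3(t+1)Dk$. Let $S$ be the set of nodes with positive excess.
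> 5. Repeat $t$ times: replace $S$ by the set of nodes of $G$ with at least $pk/20$ neighbors in $S$. Return $S$.

The *ball rule* takes $F=\{x:\|A(x-X_s)\|^2\le2d+\Delta^2/2\}$, where $\Delta$ is the separation of the means.

The *cell rule* sets $M=\lceil D^5\rceil$ and splits the centers into groups of between $M$ and $2M$ centers. If $r<M$, it uses a single group. Each center receives its Voronoi cell within its own group, for the norm $\|A\cdot\|$.

- If $r<M$, take the cell containing $X_s$.
- Otherwise, discard every cell that contains more than a $2D^{-4}$ fraction of the attributes of the first $\lceil D^9\rceil$ nodes of $V_2$. Take the remaining cell that contains the attributes of the most neighbors of $s$ in $V_2$.

## 3 Statistical guarantees under the contextual block model

**Definition 3.1 (CSBM with unknown attribute distributions).** The labels $c(v)$ are independent and uniform in $\{1,\dots,r\}$, where $r\ge2$. Given the labels, edges are independent, with probability $p$ within a cluster and $q<p$ between clusters. The attributes are
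$$X_v=\mu_{c(v)}+\Sigma^{1/2}Z_v .$$
Given the labels, the $Z_v$ are independent of one another and of the edges, and the law of $Z_v$ depends only on $c(v)$. It has mean zero and identity covariance, and $\mathbb E\langle u,Z_v\rangle^4\le\kappa$ for every unit vector $u$. Finally, $2^{-B}I\preceq\Sigma\preceq2^BI$ for an integer $B\ge1$.

Write $P_c$ for the law of the attributes in cluster $c$, and set
$$k=n/r,\qquad D=k\big(p+(r-1)q\big),\qquad\lambda=k(p-q)/D .$$
Throughout we assume $k\ge\log^3n$ and $1\le D\le k^{1/16}$. The algorithm knows $n,r,p,q,\kappa,B$. It does not know the means, $\Sigma$, or the noise laws. The letters $C,C_0$ denote sufficiently large absolute constants unless stated otherwise.

The next assumption is used only for exact recovery.

**Assumption 3.2.** We have $pk\ge C_0\log n$ and $q\le p/C_0$. Moreover, $\|\mu_c-\mu_{c'}\|_\Sigma\ge\Delta$ for all $c\ne c'$, where $\Delta$ is known.

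The following lemma explains the negative weight in Algorithm 1.

**Lemma 3.3.** *Suppose that signed walks of total length at most $k^{1/16}$ are run. Outside an event of probability $O(k^{-1/8})$, they can be coupled to agree with independent ideal walks. For bounded $f$, an ideal walk of length $m$ satisfies*
$$\mathbb E\big[\omega f(X_1,\dots,X_m)\big]=\frac1r\sum_{c=1}^r\mathbb E_{P_c^{\otimes m}}f,\qquad\mathbb E\,\omega^2\le(6/\lambda^2)^m .\tag{1}$$
*For each $c$, all its labels equal $c$ with probability at least $(\lambda/4)^m/r$. Given this event, its attributes have law $P_c^{\otimes m}$.*

Walks of length two are enough to learn the metric, at a cost that does not depend on $r$.

**Theorem 3.4 (Learning the metric).** *Let $0<\epsilon\le1/2$ and $T=(d\kappa B/(\lambda\epsilon))^C$. If $k\ge T^{16}$, then in time $T$ one can compute a matrix $A$ such that, with probability at least $1-\epsilon-O(k^{-1/8})$,*
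$$(1-\epsilon)I\preceq A\Sigma A^\top\preceq I .$$

Longer walks give the main result.

**Theorem 3.5 (Learning the means).** *Let $\rho>0$ and $N\ge128r^2d\kappa B$. Put*
$$m=\left\lceil\frac{\log N}{\log(1+\rho^2)}\right\rceil,\qquad T=N^C(2/\lambda)^{Cm}.$$
*If the noise is known to be Gaussian, one may instead take $m=\lceil\rho^{-2}\log N\rceil$. Suppose $k\ge T^{16}$. There is an algorithm that runs in time $T$, uses only signed walks of length $O(m)$, and with probability at least $1-1/N-O(k^{-1/8})$ returns:*

1. *a matrix $A$ with $(1-1/N)I\preceq A\Sigma A^\top\preceq I$;*
2. *at most $r$ centers, such that every mean is within $\rho$ of a center and every center is within $\rho$ of a mean, in the norm $\|\cdot\|_\Sigma$.*

For fixed $\rho$ and $\lambda$, the time is polynomial in $N$ and independent of $n$. The means may be linearly dependent and may lie at many different distance scales.

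Walks of logarithmic length cannot be avoided. In particular, the attribute statistics of random nodes and random edges are insufficient.

**Proposition 3.6 (Short walks do not suffice).** *Let $\Delta\ge1$, let $r$ be a sufficiently large power of two, and fix $n,p,q$. There are two instances of Definition 3.1 with $d=2\log_2r$, $\Sigma=2I$ and $\kappa=O(\log r)$ such that:*

1. *their $2r$ means are pairwise at Mahalanobis distance at least $\Delta$;*
2. *the outputs of signed walks, each of length at most $\log_2r/(90\Delta^2)$ and of total length at most $k^{1/16}$, have joint laws within total variation $O(k^{-1/8})$ under the two instances.*

We now turn to recovery. Fix any node $s$ and let $K$ be its cluster.

**Theorem 3.7 (Recovery with strong attributes).** *Suppose that Assumption 3.2 holds, that $k\ge(d\kappa BD)^C$, and that either*

1. *the noise is Gaussian and $\Delta^2\ge C_0(\sqrt{d\log D}+\log D)$, or*
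2. *$\Delta^2\ge C_0dD^5$.*

*With probability $1-O(1/D)$, Algorithm 2 with the ball rule returns exactly $K$ in time $kd^2D^{O(1)}$.*

**Theorem 3.8 (Recovery with weak attributes).** *Suppose that Assumption 3.2 holds, that $k\ge(rd\kappa BD)^C$, and that either*

1. *the noise is known to be Gaussian and $\Delta^2\ge180\log D$, or*
2. *$\Delta\ge D^\theta$ for a fixed $\theta>0$, and $\mathbb P(\langle u,Z_v\rangle\ge\Delta/3)\le D^{-10}$ in every cluster and for every unit vector $u$. In this case $C$ depends on $\theta$.*

*With probability $1-O(1/D)$, Algorithm 2 with the cell rule returns exactly $K$ in time $kdD^{O(1)}$.*

The tail condition in case 2 always holds when $\Delta\ge3\kappa^{1/4}D^{5/2}$. If the $Z_v$ are sub-Gaussian with a constant variance proxy, it follows from $\Delta\ge D^\theta$ for large $n$. None of these bounds on $\Delta$ involves $r$ or $d$.

For an example, take Gaussian noise with $pk=C_0\log n$, $D=\log^{10}n$, $B\le\log n$, $r=n^a$ and $d=n^{a/2}$, where $a>0$ is a small constant. The conductance of $K$ tends to 1 and $D\lambda^2\to0$. Theorem 3.8 recovers $K$ in time $o(n)$ at separation $O(\sqrt{\log\log n})$. At this separation, the attributes of one node need not identify its cluster even when all parameters are known.

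## 4 Conclusion and future work

In the symmetric CSBM with sufficiently large clusters, the graph provides enough supervision to learn the attribute metric and the cluster means in polynomial time. The learned weights then support exact local recovery. The exponents in our proofs are large, and we make no claim about practical performance. The main open question is how much of the graph model can be removed, since our cancellation uses that cross edges ignore labels and that all clusters have the same homophily.

## Appendix A: Properties of the two diffusions

### A.1 Proof of Proposition 2.1

The nodes with positive excess have total degree at most $\Phi$, which bounds the cost of a round.

Let $e^j$ be the row vector of excesses after $j$ rounds. Then $e^0\ge\Phi\mathbf 1_s-\deg_H$ and $e^{j+1}\ge e^jP-\deg_H$. Since $\deg_HP=\deg_H$, induction gives $e^t\ge\Phi P^t(s,\cdot)-(t+1)\deg_H$. This proves part 1.

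A node's excess is at most the mass it has just received, so we may regard retained mass as never moving again. The process is then a random walk from $s$ in which some mass is stopped along the way. Stopping can only reduce the mass that ever leaves $K'$, so this mass is at most $\Phi\ell$. Every node of $S$ holds at least one unit, which proves part 2. ∎

### A.2 Proof of Lemma 3.3

An ideal walk starts with a uniform label. On heads, $h$ is an independent $\mathrm{Poisson}(D)$ variable. If $h>0$, the next label follows the kernel
$$\mathsf T(c,c')=\lambda\mathbf 1\{c=c'\}+(1-\lambda)/r .$$
Every jump draws a uniform label, and attributes are independent given the labels. Note that $D\,\mathsf T(c,c')$ equals $pk$ if $c=c'$ and $qk$ otherwise.

Let $w$ be the factor acquired in one step from label $c$. Then
$$\mathbb E\big[w\,\mathbf 1\{\text{next label}=c'\}\big]=\frac{\mathsf T(c,c')}{\lambda}-\frac{1-\lambda}{\lambda r}=\mathbf 1\{c=c'\},$$
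$$\mathbb E\,w^2\le\frac{2(1+1/D)+2}{\lambda^2}\le\frac6{\lambda^2}.$$
Iterating gives (1). Each step keeps the label with probability at least $\frac12(1-e^{-1})\lambda\ge\lambda/4$, which gives the last claim.

It remains to construct the coupling. By Chernoff's bound and $k\ge\log^3n$, all cluster sizes are $k\pm k^{3/4}$ with probability $1-O(k^{-1/8})$. Condition on such labels. At each heads step, reveal the whole neighbor list of the current node. Call a node *seen* once it has been visited or listed. Stop the coupling if any of the following happens:

- more than $k^{1/4}$ nodes are seen;
- a start or a jump lands on a seen node;
- a list contains a seen node other than the one from which the walk just arrived by an edge.

Until then, all visited nodes are distinct and have fresh attributes. The numbers of unseen neighbors with each label are independent binomials with $k(1\pm2k^{-1/4})$ trials. Since $p\le D/k$, their joint law is within total variation $O(pD+Dk^{-1/4})$ of the ideal Poisson counts. The label of a uniform node is within $k^{-1/4}$ of uniform. A step meets a seen node with probability at most $k^{1/4}(p+1/n)$.

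Thus each step fails with probability $O(Dk^{-1/4})$, and these probabilities sum to $O(k^{-1/8})$. The ideal walks see at most $2k^{1/8}$ nodes in expectation. By Markov's inequality, the first stopping condition also has probability $O(k^{-1/8})$. ∎

### A.3 Batch queries

A *batch* of length $m$ is a sample from $P_c^{\otimes m}$ for a uniform label $c$. A *query* asks for the expectation of a $[-1,1]$-valued function of one batch, or of two independent batches.

We answer each query with fresh walks, multiplying the two weights in the second case. By (1) and Chebyshev's inequality, averaging over
$$\big\lceil(6/\lambda^2)^{2m}/(\tau^2\gamma)\big\rceil\tag{2}$$
pairs of ideal walks gives error at most $\tau$ with probability at least $1-\gamma$. Queries may be chosen adaptively. We take $\gamma$ small enough for a union bound, and from now on assume that all answers are accurate. The condition $k\ge T^{16}$ allows Lemma 3.3 to transfer the analysis to the actual graph.

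## Appendix B: Proofs

### B.1 Proof of Theorem 3.4

For a batch of length two, let $Y=(X_1-X_2)/\sqrt2$. It has mean zero and covariance $\Sigma$, and $\mathbb E\langle u,Y\rangle^4\le2\kappa(u^\top\Sigma u)^2$.

Put $\eta=\epsilon/6$. We maintain $S:=A\Sigma A^\top\preceq I$, starting from $A=2^{-B/2}I$. This invariant gives $\mathbb E\|AY\|^4\le2\kappa d^2$. With $b^2=4\kappa d^2/\eta$, it follows that
$$\Big\|S-\mathbb E\big[AY(AY)^\top\mathbf 1\{\|AY\|\le b\}\big]\Big\|\le2\kappa d^2/b^2=\eta/2 .$$
Query the entries of the truncated matrix, divided by $b^2$, with tolerance $\eta/(2db^2)$. This yields a symmetric $\hat S$ with $\|\hat S-S\|\le\eta$. Replace $A$ by $(\hat S+\eta I)^{-1/2}A$.

Let $y=\|S^{-1}\|$. Since
$$S\preceq\hat S+\eta I\preceq(1+2\eta y)S,$$
the invariant is preserved, and the new value of $y$ is at most $1+2\eta y$. Initially $y\le4^B$. After $2B+1$ rounds,
$$y\le(1-2\eta)^{-1}+(2\eta)^{2B+1}4^B\le1+6\eta=1+\epsilon .$$
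The running time follows from (2). ∎

### B.2 Proof of Theorem 3.5

Apply Theorem 3.4 with $\epsilon$ a sufficiently small inverse power of $N$. The vectors $AX$ then have covariance at most $I$ in each cluster.

Let $\rho_0=10\cdot2^{14}$. We convert batches into samples with means $\nu_c=\sigma A\mu_c$ and covariances at most $I$, where $\sigma\rho\ge\rho_0$. There are three cases.

- **$\rho\le\rho_0$.** Let $g=\lceil(\rho_0/\rho)^2\rceil$. Sum blocks of $g$ vectors $AX$ and divide by $\sqrt g$. Here $\sigma=\sqrt g$.
- **$\rho>\rho_0$, general noise.** Use $AX$ itself, with $\sigma=1$.
- **$\rho>\rho_0$, Gaussian noise.** Let $g=\lfloor\min\{(\rho/\rho_0)^2,N\}\rfloor$. Replace each vector $AX$ by the $g$ vectors $AX/\sqrt g+\xi_i-\bar\xi$. The $\xi_i$ are fresh standard Gaussian vectors, and $\bar\xi$ is their average. Here $\sigma=1/\sqrt g$.

In the third case, the $g$ vectors would be independent $\mathcal N(\nu_c,I)$ if $A\Sigma A^\top$ were exactly $I$. By Pinsker's inequality, the actual law differs from this by at most $\epsilon\sqrt d$ in total variation per node. We absorb this error into the query tolerance and apply the lemmas below to the laws $\mathcal N(\nu_c,I)$.

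Apply Lemma C.3 with $R=\min\{\sigma\rho/10,N^2\}$. It uses batches of $O(\log N/\log R)$ converted samples. In the three cases, these require respectively
$$O(\rho^{-2}\log N),\qquad O(1+\log N/\log\rho),\qquad O(1+\rho^{-2}\log N)$$
nodes. In each case this is a number $m'=O(m)$.

Run $\lceil2rN(4/\lambda)^{m'}\rceil$ further walks of length $m'$. Ignore their weights, and pass their converted attributes to the procedure of Lemma C.3. For each $c$, Lemmas 3.3 and C.3 show that one walk produces a point within $3R$ of $\nu_c$ with probability at least $(\lambda/4)^{m'}/(2r)$. Hence every label is covered, except with probability $re^{-N}$. Every point produced is within $3R$ of some $\nu_c$.

Keep a maximal subset of these points with pairwise distances greater than $6R$. No two kept points are within $3R$ of the same mean, so at most $r$ are kept. Every $\nu_c$ is within $9R$ of a kept point. Map the kept points back by $(\sigma A)^{-1}$. The errors in $\|\cdot\|_\Sigma$ are at most $9R/(\sigma\sqrt{1-\epsilon})\le\rho$.

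There are $N^{O(1)}(4/\lambda)^{m'}$ queries, each with inverse polynomial tolerance. The running time follows from (2). ∎

### B.3 Proof of Proposition 3.6

Choose uniformly random linear codes $\mathcal C\subset\mathcal C'\subset\mathbb F_2^d$ of dimensions $d/2$ and $d/2+1$. There are at most $2^{0.47d}$ words of weight at most $d/10$. By a union bound, for large $d$ we may fix the codes so that neither $\mathcal C'$ nor $\mathcal C^\perp$ contains a nonzero word of such weight.

Index the clusters of one instance by $\mathcal C$ and those of the other by $\mathcal C'\setminus\mathcal C$. Write the words as $c\in\{\pm1\}^d$. In either instance, any set of at most $d/10$ coordinates of a uniform word is uniformly distributed.

Given $c$, let $U=\sqrt d\,c_Je_J$, where $J$ is a uniform coordinate. Then $\mathbb EU=c/\sqrt d$ and $\mathbb EUU^\top=I$. Take independent copies $U_1,U_2,U_3$ and an independent uniform sign $\varepsilon$. The vector
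$$U_1+\varepsilon(U_2+U_3)/\sqrt2$$
has mean $c/\sqrt d$ and covariance $(I-cc^\top/d)+(I+cc^\top/d)=2I$. Its norm is $O(\sqrt d)$.

Let $P_c$ be the law of the sum of $g=\lceil5\Delta^2\rceil$ independent such vectors, divided by $\sqrt g$. Then $\Sigma=2I$ and $\kappa=O(d)$. Distinct means have squared Mahalanobis distance at least $g/5\ge\Delta^2$.

A batch of length $m$ reads at most $3gm$ coordinates of $c$, at positions independent of $c$. If $m\le\log_2r/(90\Delta^2)$, then $3gm\le d/10$, so the batch has the same law in both instances.

Cut an ideal walk at each time its label is resampled. Given the cuts and the weight, the pieces are independent batches. Ideal walks therefore have the same law in both instances, and Lemma 3.3 completes the proof. ∎

### B.4 Proof of Theorem 3.7

Call a filter $F$ *good* if
$$P_{c(s)}(F)\ge\frac12\qquad\text{and}\qquad\frac1r\sum_{c\ne c(s)}P_c(F)\le3D^{-4}.\tag{3}$$
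By Lemma C.4, it suffices to find a good filter.

The graph $G[V_1]$ is an instance of Definition 3.1 with the same $\lambda$, and $1/\lambda\le D$. Apply Theorem 3.4 to it with $\epsilon=1/(dD)$. By the assumption on $k$, this takes time at most $k$.

Draw $X\sim P_c$ independently. Write $\Sigma^{-1/2}(X-X_s)=\delta+W$, where $W$ is the difference of the two noise vectors. Then $\delta=0$ if $c=c(s)$, and $\|\delta\|\ge\Delta$ otherwise.

In case 1, the standard Gaussian and chi-square tail bounds give
$$\big|\|W\|^2-2d\big|\le\Delta^2/10,\qquad2|\langle\delta,W\rangle|\le\|\delta\|^2/10$$
with probability at least $1-D^{-5}$. In case 2, Markov's inequality gives $\|W\|\le\Delta/10$ with at least that probability.

On these events, $X$ lies in the ball exactly when $c=c(s)$. Markov's inequality over $X_s$ now shows that (3) holds with probability $1-O(1/D)$. Evaluating the filter costs $O(d^2)$. ∎

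### B.5 Proof of Theorem 3.8

Apply Theorem 3.5 to $G[V_1]$ with $\rho=\Delta/100$ and $N=128r^2d\kappa BD$. In both cases $m=O(\log N/\log D)$. Since $1/\lambda\le D$, the learning time is $N^{O(1)}$, and the assumption on $k$ makes the theorem applicable.

Condition on success. Each mean $\mu_c$ has exactly one center $z_c$ within $\Delta/100$. The label $c(s)$ is still uniform.

Suppose $X\sim P_c$ is at least as close to $z_{c'}$ as to $z_c$ in the learned norm. These centers are at least $0.96\Delta$ apart in that norm, and $\|A\Sigma^{1/2}\|\le1$. The standardized noise of $X$ must therefore exceed $\Delta/3$ in a fixed unit direction. In both cases this has probability at most $D^{-10}$. So the cell $F_c$ of $z_c$ satisfies
$$P_c(F_c)\ge1-2MD^{-10}\ge1-3D^{-5}.$$

If $r<M$, the rule chooses $F_{c(s)}$ with at least this probability. Also $P_c(F_{c(s)})\le D^{-10}$ for $c\ne c(s)$, so that filter is good.

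Now suppose $r\ge M$, and let $\bar P=\frac1r\sum_cP_c$. The cells of each group partition $\mathbb R^d$, so $\frac1r\sum_c\bar P(F_c)\le1/M$. Hence $\bar P(F_{c(s)})\le D^{-4}$ with probability at least $1-1/D$.

By Hoeffding's inequality, all the empirical fractions in the cell rule are accurate to $D^{-4}$, except with probability $2re^{-2D}$. Then $F_{c(s)}$ is retained, and every retained cell has $\bar P(F)\le3D^{-4}$.

For a cell with $\bar P(F)\le3D^{-4}$, the number of neighbors of $s$ in $V_2$ with attributes in $F$ is binomial. Since $qn\le D$, its mean is
$$\frac{p|V_2|}{r}P_{c(s)}(F)+O(D^{-3}).$$
Because $pk\ge C_0\log n$, all these counts are within $0.1\,p|V_2|/r$ of their means with probability $1-O(1/n)$. Comparing the chosen cell with $F_{c(s)}$ gives $P_{c(s)}(F)\ge1/2$, so the filter is good.

Membership in a cell is decided by at most $2M$ precomputed linear inequalities, at cost $O(dD^5)$. Lemma C.4 finishes the proof. ∎

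## Appendix C: Technical lemmas

In Lemmas C.1 and C.2, $Q_1,\dots,Q_L$ are laws on $\mathbb R^d$ with means $\delta_i$ and covariances at most $I$. Let $N\ge\max\{L,d,128\}$ and $\zeta=N^{-200}$. We may query $\frac1L\sum_i\mathbb E_{Q_i^{\otimes m}}f$ with tolerance $\zeta$, for any $|f|\le1$.

A *test* is a $\{0,1\}$-valued function of several samples. It *keeps* $i$ if it accepts independent samples from $Q_i$ with probability at least $1-\zeta$. It *removes* $i$ if it accepts them with probability at most $\zeta$.

We use two facts. First, if a test errs with probability at most $2/N$, then the majority of 801 independent repetitions errs with probability at most $(8/N)^{801/2}\le\zeta$. Second, for independent $Y_1,\dots,Y_h\sim Q_i$, the tensor $\mathcal Y=Y_1\otimes\dots\otimes Y_h$ satisfies
$$\mathbb E\,\mathcal Y=\delta_i^{\otimes h},\qquad\mathbb E\,\mathcal Y\mathcal Y^\top=(\mathbb E\,Y_1Y_1^\top)^{\otimes h}\preceq(1+\|\delta_i\|^2)^hI .\tag{4}$$

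**Lemma C.1 (One scale).** *Let $2^{14}\le R\le N^2$ and $t=\lceil4\log N/\log R\rceil$. Suppose a test $\Psi$ accepts with probability at least $1/2$ when $\|\delta_i\|\le R^2$, and removes $i$ when $\|\delta_i\|\ge R^4$. Then one can construct a test on $O(t)$ samples that*

- *keeps $i$ when $\|\delta_i\|\le\sqrt R$, and*
- *removes $i$ when $R\le\|\delta_i\|\le R^2$.*

*The construction takes $N^{O(1)}$ operations and queries. Each query uses the samples for $\Psi$ and at most $2t$ others. The new test runs in time $N^{O(1)}$ and does not call $\Psi$.*

*Proof.* Note that $N^4\le R^t\le N^6$. Let $w_i$ be $1/L$ times the probability that $\Psi$ accepts under $Q_i$, and let $\mathcal I=\{i:\|\delta_i\|<R^4\}$.

*Step 1: a projection.* Following the iterated projection of [11], we build maps $\Gamma_h$ on $(\mathbb R^d)^{\otimes h}$, each with at most $L$ orthonormal rows. Set $\Gamma_0=1$. For $h=1,\dots,t$, let $\Lambda=\Gamma_{h-1}\otimes I_d$ and
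$$\mathsf M=\sum_{i\in\mathcal I}w_i\,(\Lambda\delta_i^{\otimes h})(\Lambda\delta_i^{\otimes h})^\top .$$
This matrix has rank at most $L$ and dimension at most $N^2$.

To estimate the entry for rows $a,b$ of $\Lambda$, form
$$\Psi\cdot\langle a,Y_1\otimes\dots\otimes Y_h\rangle\,\langle b,Y_{h+1}\otimes\dots\otimes Y_{2h}\rangle,$$
where $\Psi$ uses separate samples of the same batch. Clip this quantity to $[-N^{139},N^{139}]$ and query its mean.

For $i\in\mathcal I$, (4) bounds its second moment by $(1+R^8)^{2t}\le R^{17t}\le N^{102}$. Clipping therefore changes the mean by at most $N^{-37}$. The indices outside $\mathcal I$ contribute at most $N^{139}\zeta$, and so does the query error. We obtain a symmetric $\hat{\mathsf M}$ with $\|\hat{\mathsf M}-\mathsf M\|\le N^{-34}$.

Let the rows of $\Pi$ be the top $L$ eigenvectors of $\hat{\mathsf M}$, or all of them if there are fewer. Put $\Gamma_h=\Pi\Lambda$. By Weyl's inequality, $x^\top\mathsf Mx\le2N^{-34}$ for every unit vector $x$ orthogonal to these rows.

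Suppose $R\le\|\delta_i\|\le R^2$, and let $u=\delta_i/\|\delta_i\|$. Since $w_i\ge1/(2L)$ and $\|\delta_i\|\ge1$,
$$\|\Gamma_hu^{\otimes h}\|^2\ge\|\Lambda u^{\otimes h}\|^2-4LN^{-34}=\|\Gamma_{h-1}u^{\otimes(h-1)}\|^2-4LN^{-34}.$$
Set $\Gamma=\Gamma_t$ and $e=u^{\otimes t}-\Gamma^\top\Gamma u^{\otimes t}$. Summing over $h$ gives
$$\|e\|^2\le4tLN^{-34}\le N^{-31}.\tag{5}$$
The recursion evaluates each $\Gamma_h$ on a product tensor in polynomial time, without forming that tensor.

*Step 2: the test.* Draw $2t$ samples. For every subset of $t$ of them, form their tensor product $\mathcal Y$. Accept if $\|\Gamma\mathcal Y\|\le(R/4)^t$ for all subsets. There are at most $4^t\le N$ subsets.

Suppose $\|\delta_i\|\le\sqrt R$. By (4), $\mathbb E\|\Gamma\mathcal Y\|^2\le L(2R)^t$. The rejection probability is therefore at most
$$4^tL(2R)^t(R/4)^{-2t}=L(128/R)^t\le LR^{-t/2}\le1/N .$$

Suppose $R\le\|\delta_i\|\le R^2$. Each sample has $\langle u,Y\rangle<R/2$ with probability at most $4/R^2$. So at least $t$ samples have $\langle u,Y\rangle\ge R/2$, except with probability $(16/R^2)^t\le1/N$. By (4) and (5), all subsets satisfy $|\langle e,\mathcal Y\rangle|\le1$, except with probability
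$$4^t(1+R^4)^tN^{-31}\le R^{5t}N^{-31}\le1/N .$$
When both events hold, some subset satisfies
$$\|\Gamma\mathcal Y\|\ge\langle u^{\otimes t}-e,\mathcal Y\rangle\ge(R/2)^t-1>(R/4)^t,$$
and the test rejects. The majority of 801 repetitions has the required properties. ∎

**Lemma C.2 (All scales).** *Let $2^{14}\le R\le N^2$. With $N^{O(1)}$ operations and queries, one can construct a test that accepts with probability at least $1-N\zeta$ when $\delta_i=0$, and removes $i$ whenever $\|\delta_i\|\ge R$. The test and each query use $O(\log N/\log R)$ samples and can be evaluated in time $N^{O(1)}$.*

*Proof.* Let $R_j=R^{2^j}$ for $j\ge-1$, and let $J\ge0$ be the least index with $R_J\ge N^2$. We construct tests $\psi_{J+1},\dots,\psi_0$ in this order. Test $\psi_j$ keeps $i$ when $\|\delta_i\|\le R_{j-1}$. It removes $i$ when $R_j\le\|\delta_i\|\le R_{j+1}$, and if $j\ge J$ it removes $i$ whenever $\|\delta_i\|\ge R_j$.

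For $j\in\{J,J+1\}$, accept one sample $Y$ if $\|Y\|\le R_j/2$. In the required ranges, an error forces $\|Y-\delta_i\|\ge R_j/4$. This has probability at most $16d/N^4\le1/N$. Take the majority of 801 repetitions.

For $j<J$, let $\Psi$ be the conjunction of $\psi_{j+2},\dots,\psi_{J+1}$ on disjoint samples. It removes every $i$ with $\|\delta_i\|\ge R_{j+2}=R_j^4$. Because $\psi_{j+1}$ is omitted, it accepts with probability at least $1-N\zeta$ whenever $\|\delta_i\|\le R_{j+1}=R_j^2$. Lemma C.1 at scale $R_j$ now gives $\psi_j$.

The final test is the conjunction of all the $\psi_j$ on disjoint samples. The number of samples is
$$O\Big(1+\sum_{j<J}\frac{\log N}{2^j\log R}\Big)=O\Big(\frac{\log N}{\log R}\Big).\qquad∎$$

**Lemma C.3 (From a test to the means).** *Let $P_1,\dots,P_r$ have means $\nu_c$ and covariances at most $I$. Let $N\ge\max\{r^2,d,128\}$ and $2^{14}\le R\le N^2$. There is a procedure that takes a sequence $y$ of $O(\log N/\log R)$ vectors and either discards it or outputs a point. It uses $N^{O(1)}$ operations and batch queries, each of length $O(\log N/\log R)$ and tolerance $\zeta$. Moreover:*

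1. *for any $y$, an output is within $3R$ of some $\nu_c$;*
2. *if $y$ consists of independent samples from $P_c$, then with probability at least $3/4$ the procedure outputs a point within $3R$ of $\nu_c$.*

*Proof.* Subtract two independent batches term by term and divide by $\sqrt2$. This gives the setting of Lemma C.2, with $L=r^2$ and means $(\nu_c-\nu_{c'})/\sqrt2$. Let $\Psi$ be the resulting test, on $h$ samples. For $y=(y_0,\dots,y_h)$, define
$$\alpha_c=\mathbb P_{X\sim P_c^{\otimes(h+1)}}\Big(\|y_0-X_0\|\le N^2\ \text{ and }\ \Psi\text{ accepts }\big((y_j-X_j)/\sqrt2\big)_{j=1}^h\Big).$$

Let $\pi$ be the projection onto the ball of radius $b=N^3$ around $y_0$, and let $\tilde\nu_c=\mathbb E_{P_c}\pi(X)$. Call $c$ *interior* if $\|\nu_c-y_0\|\le b/2$. For an interior label,
$$\|\tilde\nu_c-\nu_c\|\le\mathbb E\big(\|X-\nu_c\|-b/2\big)_+\le2d/b\le1 .$$
For any other label, Markov's inequality gives $\alpha_c\le16d/b^2$.

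Put
$$\alpha=\sum_c\alpha_c,\qquad z=\sum_c\frac{\alpha_c}\alpha\tilde\nu_c,\qquad v=\sum_c\frac{\alpha_c}\alpha\|\tilde\nu_c-z\|^2 .$$
Take two further samples $X',X''$ of the same batch. Query the indicator that defines $\alpha_c$, multiplied in turn by $1$, by the coordinates of $(\pi(X')-y_0)/b$, and by $\langle\pi(X')-y_0,\pi(X'')-y_0\rangle/b^2$. The answers determine $\alpha$ to within $N^{-100}$. When $\alpha\ge0.4$, they determine $z$ and $v$ to the same accuracy.

Output the estimate of $z$ if the estimate of $\alpha$ is at least $1/2$ and the estimate of $v$ is at most $3R^2$. Otherwise discard $y$.

If there is an output, the interior labels carry at least $0.9$ of the weights $\alpha_c/\alpha$. One of them therefore has $\|\tilde\nu_c-z\|\le2R$. This proves part 1.

Now let $y$ be drawn from $P_c$. By Lemma C.2 and Markov's inequality, with probability at least $3/4$,
$$\alpha_c\ge\tfrac34,\qquad\|y_0-\nu_c\|\le N,\qquad\sum_{c':\,\|\nu_{c'}-\nu_c\|\ge\sqrt2R}\alpha_{c'}\le N^{-100}.$$
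All labels absent from the last sum are interior. Hence
$$v+\|z-\nu_c\|^2=\sum_{c'}\frac{\alpha_{c'}}\alpha\|\tilde\nu_{c'}-\nu_c\|^2\le(\sqrt2R+1)^2+8b^2N^{-100}\le2.1R^2 .$$
This proves part 2. ∎

**Lemma C.4 (A good filter gives exact recovery).** *Suppose Assumption 3.2 holds. Condition on $c(s)$ and on Steps 1–3 of Algorithm 2, and suppose that $F$ satisfies (3). Then Steps 4 and 5 return $K$, apart from an event of conditional probability $O(1/D)$ and an event of unconditional probability $O(1/n)$. They use $kD^{O(1)}$ operations and evaluations of $F$.*

*Proof.* With unconditional probability $1-O(1/n)$, the graph has the following three properties.

- (a) All degrees are at most $2D$, and $|K|\le2k$.
- (b) Every node outside $K$ has at most $pk/40$ neighbors in $K$.
- (c) For every integer $1\le u\le10^{-4}k$, every set of at most $2u$ nodes spans fewer than $pku/200$ edges.

The first two follow from Chernoff's bound. For (c), a fixed set of $2u$ nodes fails with probability at most $(400eu/k)^{pku/200}\le e^{-pku/200}$, and there are at most $n^{2u}$ such sets.

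*Diffusion.* Steps 1–3 use neither the attributes of $V_3\setminus\{s\}$ nor the edges with an endpoint in that set. Let $K'=K\cap V(H)$ and $k'=|K'|$. By (3) and Chernoff's bound, the following hold with probability $1-O(1/n)$:

- $k/7\le k'\le k/2$;
- all degrees in $H[K']$ lie in $[0.9k'p,1.1k'p]$;
- every node of $K$ has at least $pk/10$ neighbors in $K'$.

Given $K'$, the graph $H[K']$ is Erdős–Rényi. By the matrix Bernstein inequality [23], its adjacency matrix deviates from its mean by more than $x$ in operator norm with probability at most $2k'\exp(-x^2/(2k'p+2x/3))$. Take $x=0.1k'p$. The normalized adjacency matrix is then within $1/2$ of a rank-one matrix, so its nontrivial eigenvalues have modul
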